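# Closed-Loop Nonlinear Resource Allocation with Log-Convex Costs, within a log* Factor in Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the allocation of N divisible resources with arbitrary gains to M tasks when the controller observes which tasks have been completed. Task j is unfinished after effort z with probability $f_j(z)$, independently of the other tasks. Without feedback this is the nonlinear Resource Allocation Problem (RAP). With feedback it is a stochastic control problem, usually relaxed by imposing the resource constraints only in expectation. We prove that this relaxation is nearly tight on every network, even for rare failures, provided that each $f_j$ is log-convex and resources can be reassigned at any time. Given $O(\log^*(1/\eta))$ times the horizon, an auction guided by one linear program matches the failure probabilities of any policy, task by task, up to a factor 2 and an additive $\eta$. As a consequence we obtain an $O(\log^* M)$-approximation for the expected makespan of independent preemptive jobs with decreasing hazard rates and finite means on unrelated machines. For costs that are only convex, the relaxation can be off by a factor $\Omega(\log(1/\eta)/\log\log(1/\eta))$ in time.**

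## I. INTRODUCTION

In a nonlinear Resource Allocation Problem (RAP), sources divide their supply among sinks along arcs with gains, and each sink pays a convex cost of what it receives. The model comes from search theory [1], [2], where the cost is a weighted probability that the task fails. Bangla and Castañón [3] solve it by forward and reverse auctions, and Végh [4] solves a more general problem to any accuracy in polynomial time. These methods commit all resources in advance. In sensor management, an application named in [3], the controller learns when a task is done and can redirect its effort.

This feedback is valuable. Take one source and $M$ tasks with $f_j(z)=e^{-z}$. Serving them in turn finishes all of them by time $2M$, except with probability exponentially small in $M$. An open-loop allocation needs time $M\ln(1/\eta)$ to bring every failure probability down to $\eta$.

The closed-loop problem has exponentially many states. The standard remedy, used by Castañón [5] and by Yost and Washburn [6] in the spirit of Whittle [7], imposes the resource constraints only in expectation. The usual guarantees for such relaxations are asymptotic [8] or preserve a constant fraction of the expected reward [9], [10]. They do not show that a planned failure probability of $10^{-9}$ can be approached on a given instance. Overloads occur with constant probability, and the tasks they delay survive together and overload other sources later.

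The same difficulty appears in stochastic scheduling. On identical machines, priority rules are optimal under monotone hazard rate assumptions [11]. On unrelated machines, Lin and Rajaraman [12] gave an $O(\log M)$-approximation for the expected makespan of memoryless jobs in discrete time. Crutchfield et al. [13] improved this to $O(\log\log\min\{M,N\})$ and adapted their method to exponential sizes. For other sizes, their argument loses the logarithm of the ratio between the largest and smallest size. Fixed assignments are treated in [14], and round-based engagements with feedback in [15].

This paper treats all *log-convex* costs, which correspond to task sizes with decreasing hazard rate. The class contains power laws $(1+z)^{-a}$, Weibull laws $\exp(-z^a)$ with $a\le1$, and all mixtures of exponentials, such as those arising from an uncertain sweep width [16]. We show that the relaxation can be executed in continuous time with a slowdown of $O(\log^*(1/\eta))$, where $\log^*$ is the iterated logarithm. The slowdown does not depend on the network, the gains or the costs. To our knowledge, no sub-logarithmic makespan guarantee comparable to those for memoryless jobs was known for this class.

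Heavy tails are the main obstacle. Doubling the effort squares an exponential failure probability, but changes a power law only by a constant factor. The planned exponent must therefore be kept essentially without loss. We bound the joint survival of all sets of tasks at once, as is done for online correlated selection [17], and expand the resulting inequalities backward in time, as in witness tree arguments [18] and duality for particle systems [19]. The new ingredients are a catch-up rule and a hierarchy of charges for tasks that have competed for the same source.

Section II states the problem and the results. Section III presents and analyzes the auction. Section IV computes the plan that guides it, and Section V treats the makespan. Section VI shows that convexity alone is not enough. Section VII concludes.

## II. PROBLEM FORMULATION

There is a set $\mathcal W$ of $N$ sources and a set $\mathcal T$ of $M$ sinks, with gains $c_{ij}\ge0$. Each sink has at least one positive gain. Sink $j$ has a hidden size $\xi_j\in(0,\infty)$. The sizes are independent, with

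$$\Pr[\xi_j>z]=f_j(z)=e^{-H_j(z)}.$$

Except in Section VI, each $f_j$ is log-convex. Thus $H_j$ is concave, continuous and strictly increasing, and $H_j(0)=0$. We write $H_j'$ for its right derivative.

A *policy* chooses rates $u_{ij}(t)\ge0$ with $\sum_j u_{ij}(t)\le1$, using the completions observed so far and its own randomness. Other supply rates can be absorbed into the gains. Sink $j$ completes at the time $C_j$ when

$$Z_j(t)=\int_0^t\sum_i c_{ij}u_{ij}(s)\,ds$$

reaches $\xi_j$. For values $v_j\ge0$, the closed-loop RAP is

$$\mathrm{OPT}(T)=\inf_\pi\ \sum_j v_j\Pr\nolimits^\pi[C_j>T]. \tag{1}$$

Restricting (1) to open-loop policies gives the RAP of [3] with supplies $T$ and costs $v_jf_j$. We assume oracles for $f_j$ and $f_j^{-1}$, and count their answers as input numbers.

**Theorem 1:** Let every $f_j$ be log-convex, and let $T>0$, $\epsilon\in(0,1]$ and $\eta\in(0,\frac12]$. There are a number $D=O(\log^*(1/\eta))$ and a linear program of size polynomial in $N$, $M$, $1/\epsilon$ and $\log(1/\eta)$, each of whose feasible solutions defines a policy, with the following properties.

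(a) For every policy $\pi$, some feasible solution achieves

$$\Pr[C_j>D(t+\epsilon T)]\le2\Pr\nolimits^\pi[C_j>t]+\eta\qquad\forall\, j\in\mathcal T,\ t\in[0,T].$$

(b) For $\epsilon=1$, minimizing a linear objective gives a policy with

$$\sum_jv_j\Pr[C_j>2DT]\le2\,\mathrm{OPT}(T)+\eta\sum_jv_j.$$

**Theorem 2:** Let every $f_j$ be log-convex, and let the means $\mathbb E\xi_j$ be finite and known. One can compute in polynomial time a policy whose expected makespan $\mathbb E\max_jC_j$ is within a factor $O(\log^*M)$ of the infimum over all policies.

Both theorems also hold under the extra constraint $\sum_iu_{ij}\le1$. This is the time-shared form of preemptive scheduling in which a job occupies one machine at a time. The same constraint is then imposed on the timetables below.

### A. The relaxation

Divide time into $K$ rounds of length $h$. A *timetable* for sink $j$ prescribes a rate $\alpha_i^k\in[0,1]$ from each source $i$ in each round $k=0,\dots,K-1$. Let $z^k$ be the effort it delivers by time $kh$. A *plan* gives each sink a probability distribution over timetables. Its *loads* and *survival probabilities* are

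$$\mathrm{load}_i^k=\sum_j\mathbb E_j\big[\alpha_i^kf_j(z^k)\big],\qquad y_j^k=\mathbb E_j\big[f_j(z^k)\big], \tag{2}$$

where $\mathbb E_j$ averages over the timetables of sink $j$. The relaxation requires every load to be at most 1.

A *round policy* is a policy that fixes its rates at the start of each round.

**Lemma 1:** For every policy $\pi$ there is a round policy that, for all $k$, completes by time $kh$ every sink that $\pi$ completes by time $(k-M)h$.

*Proof:* Keep a simulated copy of $\pi$ with clock $s$. In each round, apply the average of the rates that $\pi$ would use on $[s,s+h]$ if no further completion occurred. By induction, every unfinished sink has then received at least what those rates would give it by simulated time $s+h$. The size of every finished sink is known. We can therefore advance the simulation to $s+h$ or to its next completion, whichever comes first. The second case occurs at most $M$ times, so $s\ge(k-M)h$ after $k$ rounds. ■

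**Proposition 1:** Every round policy yields a plan with loads at most 1 and $y_j^k=\Pr[C_j>kh]$.

*Proof:* Run the policy with $\xi_j$ replaced by $\infty$, and take the rates given to $j$ as its random timetable. This timetable is independent of $\xi_j$, and agrees with the real run until $j$ completes. Hence $y_j^k$ is the probability that $j$ is unfinished at time $kh$. Likewise, $\mathrm{load}_i^k$ is the expected total rate that source $i$ assigns to the sinks unfinished at that time. ■

## III. CATCH-UP AUCTION

This section turns a plan into a policy. Suppose that the plan uses a finite set $\mathcal A$ of timetables, and that each $H_j$ is piecewise linear on the range of efforts used. Timetable $a$ has probability $q_a>0$, rates $\alpha_{ia}(t)$ and cumulative effort $z_a(t)$. We write $c_{ia}$, $H_a$ and $Z_a$ for the data of its sink, and put $w_a(t)=H_a(z_a(t))$.

Each source is given capacity $D$. Slowing the clock by a factor $D$ then produces a feasible policy.

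Each sink draws one timetable, independently of everything else. Call $a$ *active* if it was drawn and its sink is unfinished. Its *lag* is

$$\lambda_a(t)=w_a(t)-H_a(Z_a(t)).$$

Every sink starts in normal mode, and the following rules apply at all times.

**Bidding Phase** (each active $a$):

*Step 1: (Choose a mode)* Enter catch-up mode when $\lambda_a$ reaches $1/5$. Return to normal mode when $\lambda_a$ reaches 0. Put $\rho_a=1$ in normal mode and $\rho_a=2$ in catch-up mode.

*Step 2: (Bid)* Request the rate $\rho_a\alpha_{ia}(t)$ from source $i$, with bid $\beta_{ia}(t)=c_{ia}H_a'(z_a(t))$.

**Allocation Phase** (each source): Grant requests in order of decreasing bid, with ties broken by index, until the capacity $D$ is used up. The last request served may be granted in part.

Three facts follow directly.

1) We always have $Z_a\le z_a$, so $H_a'(Z_a)\ge H_a'(z_a)$. If $a$ is granted rates $s_{ia}$, it therefore completes with intensity at least $\sum_i\beta_{ia}s_{ia}$.

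2) Since $e^{1/5}<5/4$, we have $\rho_a\ge2-\frac54e^{-\lambda_a}$.

3) The value $w_a$ rises by at least $1/5$ before each entry into catch-up mode. The rates are therefore piecewise constant. For the plans of Section IV there are polynomially many pieces.

**Theorem 3:** Let $\delta\in(0,\frac12]$ and $\hat y_a(t)=q_ae^{-(1-\delta)w_a(t)}$. Suppose that

$$\sum_{a\in\mathcal A}\alpha_{ia}(t)\,\hat y_a(t)\le4\qquad\forall\, i,\ t. \tag{3}$$

There is a capacity $D=O(\log^*(1/\delta))$, depending only on $\delta$, for which the auction satisfies

$$\Pr[a\text{ is active at time }t]\le\tfrac32\,\hat y_a(t)\qquad\forall\, a,\ t.$$

The rest of this section is the proof. Time arguments are omitted when they are clear.

### A. Layers, overlaps and marks

Define

$$\theta_0=1,\qquad\theta_{k+1}=8e^{\theta_k/8},\qquad p_k=\theta_k^{-2}.$$

Then $\theta_{k+1}\ge e\,\theta_k$ and $p_{k+1}=e^{-\theta_k/4}/64$. Let $r$ be the least index with $p_r\le\delta$. The numbers $\theta_k/8$ are iterated exponentials, so $r=O(\log^*(1/\delta))$. Set

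$$\ell=6401,\qquad D=9(r+1)\ell.$$

Let $\Lambda$ be the convex piecewise linear function with $\Lambda(0)=0$, slope $p_{r-n}$ on $[n\ell,(n+1)\ell)$ for $0\le n<r$, and slope $p_0=1$ on $[r\ell,\infty)$. Put $\phi(m)=m-\Lambda(m)$, so that $\phi\le r\ell$.

For $m<\ell-1$, put $\psi(m)=\chi(m)=0$. For $m\ge\ell-1$, let $p_k$ be the right slope of $\Lambda$ at $m+1$, and put $\psi(m)=p_k$ and $\chi(m)=p_{k+1}$. The function $\psi$ is nondecreasing and at most 1. Moreover,

$$\phi(m+\mu)-\phi(m)\ge\mu\,(1-\delta-\psi(m))\qquad(0\le\mu\le1), \tag{4}$$

$$\Lambda(m)\ge6400\,\chi(m). \tag{5}$$

Inequality (4) follows from convexity of $\Lambda$. For (5), if $\psi(m)=p_k$, then $[0,m]$ contains an interval of length $\ell-1$ on which $\Lambda$ has slope $p_{k+1}$.

A *layer* is a pair $\omega=(i,\beta)$ with $\beta>0$, and $\int d\omega$ means $\sum_i\int_0^\infty d\beta$. Put

$$m_\omega(a)=\alpha_{ia}\mathbf 1[\beta_{ia}>\beta],\qquad s_\omega(a)=s_{ia}\mathbf 1[\beta_{ia}>\beta],$$

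and extend both additively to subsets of $\mathcal A$. The numbers $m_\omega(a)\in[0,1]$ are deterministic, and

$$\dot w_a=\int m_\omega(a)\,d\omega,\qquad\sum_am_\omega(a)\hat y_a\le4. \tag{6}$$

By fact 1, an active $a$ completes with intensity at least $\int s_\omega(a)\,d\omega$. High bids are served first. Hence in each layer either $s_\omega(a)=\rho_am_\omega(a)$ for all active $a$, or the layer is *saturated*, meaning that $s_\omega(\mathcal A)=D$.

For $U\subseteq\mathcal A$ and $b\in\mathcal A$, define

$$g_t(U)=\int_0^t\!\!\int\phi(m_\omega(U))\,d\omega\,ds,\qquad o_t(b,U)=\int_0^t\!\!\int m_\omega(b)\,\psi(m_\omega(U))\,d\omega\,ds.$$

Here $g(U)$ is the exponent we will prove for the joint survival of $U$. The *overlap* $o(b,U)$ bounds how much of the exponent of $b$ is lost by sharing sources with $U$.

For the analysis only, give each $b$ an independent exponential variable $\zeta_b$ of mean 1. Say that $b$ is *marked by $U$* if $o(b,U)>1+\zeta_b$. Enlarging $U$ never removes a mark. The probability that $b$ is unmarked is

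$$\varepsilon_b(U)=\exp\big(-(o(b,U)-1)^+\big).$$

Let $A$ and $B$ be disjoint subsets of $\mathcal A$, and let $U=A\cup B$. Let $J(U)$ be the set of active timetables outside $U$ that are marked by $U$. Define

$$\Psi(A,B)=\mathbf 1[\text{all of }U\text{ is active}]\;2^{|J(U)|}\prod_{b\in B}e^{-\lambda_b},$$

$$G(A,B)=\left(\tfrac32\right)^{|A|}e^{-g(U)}\prod_{a\in U}q_a,\qquad\Phi(A,B)=\frac{\mathbb E\,\Psi(A,B)}{G(A,B)}.$$

We will show that $\Phi\le1$ at all times. Write $U+b$ for $U\cup\{b\}$. For $b\notin U$, inequality (4) gives

$$g(U+b)\ge g(U)+(1-\delta)w_b-o(b,U).$$

Since $\varepsilon_b(U)\le e^{1-o(b,U)}$ and $3e/2<5$, it follows that

$$\varepsilon_b(U)\,G(A+b,B)\le5\,\hat y_b\,G(A,B). \tag{7}$$

### B. The drift

Fix $(A,B)$. We write $\langle W\rangle$ for any linear combination of values $\Phi(A',B')$ with $A'\cup B'\supseteq U$ whose coefficients are deterministic, nonnegative and of sum at most $W$.

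Let $n_\omega$ be the sum of $m_\omega(b)$ over the active $b\notin U$ that are not marked by $U$. The next lemma shows that these timetables rarely crowd a layer.

**Lemma 2:** $\mathbb E\big[\Psi(A,B)\,\mathbf 1[n_\omega>D/4]\big]\le G(A,B)\,\langle1/12\rangle$.

*Proof:* Number the timetables $1,\dots,|\mathcal A|$, and keep $B$ fixed. Multiply $\Psi(A,B)$ by $1+m_\omega(b')$ for each active unmarked $b'\notin U$ with $b'>b$. Let $F_b(A)$ be the expectation of the result. Then $F_{|\mathcal A|}(A)=\mathbb E\Psi(A,B)$, and $F_{b-1}(A)=F_b(A)$ if $b\in U$. If $b\notin U$, we claim that

$$F_{b-1}(A)\le F_b(A)+m_\omega(b)\,\varepsilon_b(U)\,F_b(A+b).$$

Indeed, the additional term in $F_{b-1}(A)$ requires $b$ to be active and unmarked. The variable $\zeta_b$ is independent of everything else, which gives the factor $\varepsilon_b(U)$. Every other active timetable outside $U$ contributes 2 if it is marked, and at most 2 if it is not. Its contribution therefore cannot decrease when $U$ is replaced by $U+b$.

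Downward induction on $b$, with (7) and (6), gives

$$F_0(A)\le G(A,B)\Big\langle\prod_b\big(1+5m_\omega(b)\hat y_b\big)\Big\rangle,$$

and the product is at most $e^{20}$. Since $1+m\ge2^m$ on $[0,1]$, the left side of the lemma is at most $2^{-D/4}F_0(A)$. Finally, $2^{-D/4}e^{20}\le1/12$. ■

Define the *cost of new marks* by

$$R_t(U)=5\sum_{b\notin U}\hat y_b\,\dot o(b,U)\,\mathbf 1[o(b,U)>1].$$

**Lemma 3:** For almost every $t$, we have $\dot\Phi(A,B)\le-d\,\Phi(A,B)+\langle W\rangle$, where $d$ and $W$ are bounded deterministic functions of time with

$$W-d\le R_t(U)-6400\int\chi(m_\omega(U))\,d\omega. \tag{8}$$

*Proof:* All intensities are bounded, so $\mathbb E\Psi$ is absolutely continuous. Its derivative has one part due to new marks and one due to the auction.

*New marks.* After averaging over $\zeta_b$, an active $b\notin U$ contributes the factor $2-\varepsilon_b(U)$ to $\Psi$. The derivative of this factor is

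$$\varepsilon_b(U)\,\dot o(b,U)\,\mathbf 1[o(b,U)>1].$$

The other factors, multiplied by the indicator that $b$ is active, have expectation at most $\mathbb E\Psi(A+b,B)$. By (7), new marks contribute at most $\langle R_t(U)\rangle$ to $\dot\Phi$.

*The auction.* A completion in $A$ sends $\Psi$ to zero, and a completion in $J(U)$ halves it. For $b\in B$, the factor $e^{-\lambda_b}=e^{-w_b}e^{H_b(Z_b)}$ has logarithmic derivative $-\dot w_b$ plus the completion intensity of $b$. The second term cancels the effect of that completion. The drift of $\Psi$ is therefore at most $-\Psi\int\Gamma_\omega\,d\omega$, where

$$\Gamma_\omega=s_\omega(A)+m_\omega(B)+\tfrac12s_\omega(J(U)).$$

Suppose that all of $U$ is active. In a saturated layer,

$$D\le s_\omega(A)+2m_\omega(B)+s_\omega(J(U))+2n_\omega\le2\Gamma_\omega+2n_\omega.$$

So a saturated layer with $n_\omega\le D/4$ has $\Gamma_\omega\ge D/4$.

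Put $m=m_\omega(U)$. Differentiating $1/G$ adds $\phi(m)\Phi(A,B)$ per layer. We now bound the contribution of each layer to $W-d$.

*Case 1: $m\le D/8$.* We have

$$\Gamma_\omega\ge2m_\omega(A)+m_\omega(B)-\tfrac54\sum_{a\in A}m_\omega(a)e^{-\lambda_a}-2m_\omega(A)\mathbf 1[n_\omega>D/4].$$

If $n_\omega>D/4$, this follows from $\Gamma_\omega\ge m_\omega(B)$. Otherwise it follows from fact 2 in an unsaturated layer, and from $D/4\ge2m$ in a saturated one.

Next, $\Psi(A,B)e^{-\lambda_a}=\Psi(A-a,B+a)$ and $G(A-a,B+a)=\frac23G(A,B)$. Together with Lemma 2, this bounds the contribution by

$$\phi(m)-2m_\omega(A)-m_\omega(B)+\tfrac56m_\omega(A)+\tfrac16m_\omega(A)=-\Lambda(m).$$

By (5), this is at most $-6400\chi(m)$.

*Case 2: $m>D/8$.* An unsaturated layer has $\Gamma_\omega\ge m$. Hence in all cases

$$\Gamma_\omega\ge\tfrac D8\big(1-\mathbf 1[n_\omega>D/4]\big).$$

By Lemma 2, the contribution is at most $r\ell-\frac{11}{96}D\le-\ell\le-6400\chi(m)$.

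Integrating over the layers proves (8). ■

### C. Paying for the marks

The right side of (8) can be positive at a given time. Its integral is nevertheless controlled. A timetable that is marked through layers with small $\psi$ must have spent a long time in them, and by then its planned survival probability has dropped sharply.

**Lemma 4:** Let $(U_s)_{0\le s\le t}$ be subsets of $\mathcal A$ with $U_s\supseteq U_{s'}$ whenever $s\le s'$. Then

$$\int_0^tR_s(U_s)\,ds\le6400\int_0^t\!\!\int\chi(m_\omega(U_s))\,d\omega\,ds.$$

*Proof:* For each $b$, put

$$\tilde o_b(s)=\int_0^s\!\!\int m_\omega(b)\,\psi(m_\omega(U_{s'}))\,d\omega\,ds'.$$

The sets are larger at earlier times, so $o_s(b,U_s)\le\tilde o_b(s)$. Thus $b$ contributes to the left side only after the first time $\tau$ at which $\tilde o_b(\tau)=1$. Since $d\tilde o_b\le dw_b$ and $\delta\le\frac12$, its contribution is at most

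$$5\int_\tau^t\hat y_b\,dw_b\le10\,\hat y_b(\tau). \tag{9}$$

On $[0,\tau]$, define measures

$$\nu_k(ds)=\Big(\int m_\omega(b)\,\mathbf 1[\psi(m_\omega(U_s))=p_k]\,d\omega\Big)ds.$$

Their total masses satisfy $\sum_kp_k|\nu_k|=1$. Since $\sum_k1/\theta_k<2$, some $k$ has $|\nu_k|\ge\theta_k/2$. Also $\nu_k\le dw_b$, so

$$\hat y_b(s)\ge\hat y_b(\tau)\exp\big(\tfrac12\nu_k([s,\tau])\big).$$

For this $k$, using $\theta_k\ge1$, we obtain

$$\int\hat y_b\,d\nu_k\ge2\big(e^{\theta_k/4}-1\big)\hat y_b(\tau)\ge\tfrac25e^{\theta_k/4}\,\hat y_b(\tau)=\frac{\hat y_b(\tau)}{160\,p_{k+1}}.$$

On the layers counted by $\nu_k$ we have $\chi=p_{k+1}$. Therefore

$$\hat y_b(\tau)\le160\int_0^t\!\!\int\chi(m_\omega(U_s))\,m_\omega(b)\,\hat y_b(s)\,d\omega\,ds.$$

Insert this into (9), sum over $b$, and apply (6). The resulting constant is $10\cdot160\cdot4=6400$. ■

*Proof of Theorem 3:* At time 0 there are no lags or marks, and all of $U$ is drawn with probability at most $\prod_{a\in U}q_a$. So $\Phi_0\le1$.

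Lemma 3 is a finite system $\dot\Phi\le(Q_t+V_t)\Phi$. Here $Q_t$ is the generator of a Markov chain on pairs $(A,B)$ whose jumps never shrink $A\cup B$. The matrix $V_t$ is diagonal, with entries bounded by the right side of (8).

The off-diagonal entries are nonnegative, so $\Phi$ is bounded by the solution of the corresponding equation. Run the chain backward from $(A,B)$ at time $t$ to time 0. The Feynman–Kac formula gives

$$\Phi_t(A,B)\le\mathbb E\Big[\exp\Big(\int_0^tV_s(A_s,B_s)\,ds\Big)\,\Phi_0(A_0,B_0)\Big].$$

On every path, the sets $U_s=A_s\cup B_s$ satisfy the hypothesis of Lemma 4. The exponent is therefore nonpositive, and $\Phi_t\le1$.

Finally, $g(\{a\})\ge(1-\delta)w_a$ by (4). Hence

$$\Pr[a\text{ is active}]\le\mathbb E\Psi(\{a\},\emptyset)\le G(\{a\},\emptyset)\le\tfrac32\hat y_a.\qquad■$$

## IV. COMPUTING THE PLAN

Let $\Delta=1/(10K)$, and let $L$ be the least integer with $(1+\Delta)^{-L}\le\eta/2$. Define grid points by

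$$f_j(z_{jl})=(1+\Delta)^{-l},\qquad0\le l\le L.$$

For each sink $j$, form a graph with nodes $(k,l)$ and an arc from $(k,l)$ to $(k+1,l')$ whenever $l\le l'$. The linear program sends one unit of flow $q$ from $(0,0)$ to the nodes with $k=K$. Each such arc $e$ also has variables $x_{ie}$, subject to

$$0\le x_{ie}\le q_e,\qquad h\sum_ic_{ij}x_{ie}=(z_{jl'}-z_{jl})\,q_e. \tag{10}$$

In the one-machine-at-a-time model, add $\sum_ix_{ie}\le q_e$. The sinks are coupled by

$$\sum_j\ \sum_l\ \sum_{e\text{ leaving }(k,l)}f_j(z_{jl})\,x_{ie}\le3\qquad\forall\, i,\ k. \tag{11}$$

Let $\bar y_j^k$ be the sum over $l$ of $f_j(z_{jl})$ times the flow through $(k,l)$. The program has size polynomial in $N$, $M$, $K$ and $\log(1/\eta)$.

**Proposition 2:** Every plan with loads at most 2 yields a feasible solution with $\bar y_j^k\le e^{1/10}y_j^k+\eta/2$.

*Proof:* Round each timetable as follows. Put $\bar z^0=0$, and let $\bar z^{k+1}$ be the largest grid point not exceeding $\bar z^k+z^{k+1}-z^k$. Scale down the rates of round $k$ so that they deliver exactly $\bar z^{k+1}-\bar z^k$, taking them to be zero if this difference is zero.

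By concavity, adding the same effort to $z^k$ and to $\bar z^k\le z^k$ does not increase the difference of their $H_j$ values. Rounding adds at most $\Delta$ to this difference, unless $z_{jL}$ is reached. Hence either $f_j(\bar z^k)\le e^{1/10}f_j(z^k)$, or $\bar z^k=z_{jL}$. In the second case $f_j(\bar z^k)\le\eta/2$, and no further resource is used.

Let $q_e$ be the probability that the rounded timetable uses arc $e$. Let $x_{ie}$ be the expectation of its rate from source $i$ times the indicator of that event. Then (10) holds, and (11) holds because $2e^{1/10}<3$. ■

**Proposition 3:** Every feasible solution defines a policy with $\Pr[C_j>Dkh]\le\frac53\bar y_j^k$ for all $j$ and $k$, where $D=O(\log^*(1/\eta))$.

*Proof:* Decompose each flow into polynomially many paths. Each path is a timetable, with rate $x_{ie}/q_e$ on arc $e$.

Let $\tilde H_j\le H_j$ interpolate $H_j$ linearly between grid points, and agree with it beyond $z_{jL}$. This function is concave. The variable

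$$\tilde\xi_j=\tilde H_j^{-1}(H_j(\xi_j))\ge\xi_j$$

has survival function $e^{-\tilde H_j}$, and it becomes known when $j$ completes. We can therefore run the auction as if the sizes were $\tilde\xi_j$.

Take $\delta=1/(10\ln(3/\eta))$. Every timetable has $w_a\le\ln(3/\eta)$, so $\hat y_a\le e^{1/10}q_ae^{-w_a}$. Since $w_a$ is nondecreasing within a round and $3e^{1/10}<4$, constraint (11) implies (3). Sum the bound of Theorem 3 over the timetables of $j$, and use $\frac32e^{1/10}<\frac53$. ■

*Proof of Theorem 1:* Take $h=\epsilon T/(M+1)$ and $K=\lceil T/h\rceil+M$. Given $\pi$, apply Lemma 1 and Propositions 1–3. For $t\le T$, the index $k=\lceil t/h\rceil+M$ satisfies $kh\le t+\epsilon T$. Thus

$$\Pr[C_j>D(t+\epsilon T)]\le\tfrac53\Big(e^{1/10}\Pr\nolimits^\pi[C_j>t]+\tfrac\eta2\Big),$$

which proves (a). For (b), minimize $\sum_jv_j\bar y_j^K$ and use the same bounds at $t=T$. ■

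*Remark:* Suppose that $(1-\delta)H_j(2z)\ge H_j(z)$ for all $j$ and $z$, with a fixed $\delta\in(0,\frac12]$. This holds for Weibull laws whose shapes are bounded away from zero. Extend the grid to $2L$ levels, and apply Theorem 3 with this $\delta$ and with doubled gains. Since $\tilde H_j\ge H_j-\Delta$, we again have $\hat y_a\le e^{1/10}q_af_j(z_a)$, where $z_a$ is the original planned effort. The slowdown is then $O(\log^*(1/\delta))$, independent of $\eta$.

## V. FINISHING ALL TASKS

A policy may finish all tasks with probability $1/2$ and still leave many unfinished in expectation. Proposition 1 is therefore not enough for Theorem 2. A duality argument with source prices closes the gap.

**Proposition 4:** If a round policy completes all sinks within $K$ rounds with probability at least $1/2$, then some plan has loads at most 2 and $\sum_jy_j^K\le2\ln2$.

*Proof:* The vectors consisting of the loads and $\sum_jy_j^K$, taken over all plans, form a compact convex set. Suppose that the claim fails. Strict separation gives nonnegative multipliers for the stated inequalities. The idle plan has zero loads, so the multiplier of $\sum_jy_j^K$ is positive, and we scale it to $1/2$. We obtain prices $\mu_i^k\ge0$ such that

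$$\min_{\text{plans}}\Big\{\sum_{i,k}\mu_i^k\,\mathrm{load}_i^k+\tfrac12\sum_jy_j^K\Big\}>2\sum_{i,k}\mu_i^k+\ln2. \tag{12}$$

The minimum separates over the sinks. A sink pays $\sum_i\mu_i^k\alpha_i^k$ in each round that it starts unfinished, and pays $1/2$ if it is unfinished at the end. Let $V_j^k$ be its least expected remaining payment from its current state at the start of round $k$. This is zero if the sink is finished. It is always at most $1/2$, since the sink can stay idle. The left side of (12) equals $\sum_jV_j^0$.

Now run the given round policy. Conditionally on the history at the start of round $k$, the sinks evolve independently during that round. Also,

$$V_j^k\le\sum_i\mu_i^ku_{ij}+\mathbb E\,V_j^{k+1}.$$

Using $1-V_j^k\ge\frac12$ and $\sum_ju_{ij}\le1$, we get

$$\mathbb E\prod_j(1-V_j^{k+1})\le\prod_j\Big(1-V_j^k+\sum_i\mu_i^ku_{ij}\Big)\le e^{2\sum_i\mu_i^k}\prod_j(1-V_j^k).$$

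The product equals 1 when all sinks are finished. So the probability of finishing all sinks is at most

$$\exp\Big(2\sum_{i,k}\mu_i^k-\sum_jV_j^0\Big).$$

By (12) this is less than $1/2$, a contradiction. ■

*Proof of Theorem 2:* Let $T^*$ be the infimum of the expected makespan. Let $\sigma_j=\xi_j/\sum_ic_{ij}$ be the time needed to serve $j$ alone. In the one-machine-at-a-time model, use $\max_ic_{ij}$ in the denominator. With $S=\sum_j\mathbb E\sigma_j$, we have

$$S/M\le\mathbb E\max_j\sigma_j\le T^*\le S.$$

Set $\eta=1/(2M)$ and $\epsilon=1$. Starting from $T=S/M$, double $T$ until the linear program of Theorem 1 has a solution with $\sum_j\bar y_j^K\le2$.

If $T>2T^*$, Markov's inequality gives a policy that finishes by time $T$ with probability at least $1/2$. Lemma 1 and Propositions 4 and 2 then give a solution of value at most $2e^{1/10}\ln2+\frac14<2$. So the search stops after $O(\log M)$ steps, with $T\le4T^*$.

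Run the policy of Proposition 3 for time $2DT$. The expected number of unfinished sinks is then less than 4. Serve these sinks one at a time. Those with $\sigma_j\le2T^*$ take expected time at most $8T^*$ in total. For the others, $\Pr[\max_j\sigma_j\le2T^*]\ge\frac12$ and independence give

$$T^*\ge\mathbb E\max_j\sigma_j\ge\tfrac12\sum_j\mathbb E\big[\sigma_j\mathbf 1[\sigma_j>2T^*]\big].$$

They therefore take expected time at most $2T^*$. The expected makespan is at most $(8D+10)T^*$, and $D=O(\log^*M)$. ■

## VI. COSTS THAT ARE ONLY CONVEX

The open-loop algorithms of [3] accept all convex nonincreasing costs. For that larger class, the relaxation is much weaker.

**Proposition 5:** For all small $\eta$ there is an instance with convex $f_j$ and a plan with loads at most 1 and zero survival probabilities at time 2, such that every policy needs time $\Omega(\log(1/\eta)/\log\log(1/\eta))$ to bring all failure probabilities down to $\eta$.

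*Proof:* Take one source, $M\ge2$ sinks and unit gains. Each size is uniform on $[0,1]$ with probability $1/M$, and uniform on $[0,1/M]$ otherwise. The density is nonincreasing, so $f_j$ is convex.

Use two rounds of length 1. Give each sink rate $1/M$ in the first round and rate 1 in the second. Since $f_j(1/M)\le1/M$, both loads are at most 1. The final survival probabilities are zero.

With probability $(2M)^{-M}$, all sizes exceed $1/2$. Under any policy, some sink is therefore unfinished at time $M/2$ with probability at least $(2M)^{-M}/M$. Choose the largest $M$ for which this exceeds $\eta$. ■

## VII. CONCLUSIONS

For log-convex costs and continuously reassignable resources, the expected-resource relaxation describes the failure probabilities of all closed-loop policies. The loss is a factor 2 and an additive $\eta$ in probability, and a factor $O(\log^*(1/\eta))$ in time. Once the plan is computed, each source needs only the current bids and requests of its own sinks.

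The constant in $D$ is large and has not been optimized, so the bounds are not a recommendation for sizing a real system. We do not know whether the $\log^*$ factor is necessary for general log-convex costs. The results also do not cover the discrete-time model of [12], [13], in which the times of feedback are fixed in advance.

## REFERENCES

[1] B. O. Koopman, "The theory of search. III. The optimum distribution of searching effort," *Operations Research*, vol. 5, pp. 613–626, 1957.

[2] A. R. Washburn, "Finite method for a nonlinear allocation problem," *Journal of Optimization Theory and Applications*, vol. 85, pp. 705–726, 1995.

[3] A. K. Bangla and D. A. Castañón, "Forward and reverse auction algorithms for nonlinear resource allocation," in *Proc. 52nd IEEE Conference on Decision and Control*, 2013.

[4] L. A. Végh, "Concave generalized flows with applications to market equilibria," *Mathematics of Operations Research*, vol. 39, pp. 573–596, 2014.

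[5] D. A. Castañón, "Approximate dynamic programming for sensor management," in *Proc. 36th IEEE Conference on Decision and Control*, 1997.

[6] K. A. Yost and A. R. Washburn, "The LP/POMDP marriage: Optimization with imperfect information," *Naval Research Logistics*, vol. 47, pp. 607–619, 2000.

[7] P. Whittle, "Restless bandits: Activity allocation in a changing world," *Journal of Applied Probability*, vol. 25A, pp. 287–298, 1988.

[8] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *Journal of Applied Probability*, vol. 27, pp. 637–648, 1990.

[9] S. Guha and K. Munagala, "Approximation algorithms for budgeted learning problems," in *Proc. STOC*, 2007.

[10] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM Journal on Computing*, vol. 43, pp. 1831–1879, 2014.

[11] R. R. Weber, "Scheduling jobs with stochastic processing requirements on parallel machines to minimize makespan or flowtime," *Journal of Applied Probability*, vol. 19, pp. 167–182, 1982.

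[12] G. Lin and R. Rajaraman, "Approximation algorithms for multiprocessor scheduling under uncertainty," in *Proc. SPAA*, 2007.

[13] C. Crutchfield, Z. Dzunic, J. T. Fineman, D. R. Karger, and J. H. Scott, "Improved approximations for multiprocessor scheduling under uncertainty," in *Proc. SPAA*, 2008.

[14] A. Gupta, A. Kumar, V. Nagarajan, and X. Shen, "Stochastic load balancing on unrelated machines," arXiv:1904.07271.

[15] L. L. Chen, A. Xu, R. Szechtman, C. Yan, and V. Vanterpool, "Meeting uncertain threats with feedback," arXiv:2607.13648, 2026.

[16] H. R. Richardson and B. Belkin, "Optimal search with uncertain sweep width," *Operations Research*, vol. 20, pp. 764–784, 1972.

[17] R. Gao, Z. He, Z. Huang, Z. Nie, B. Yuan, and Y. Zhong, "Improved online correlated selection," in *Proc. FOCS*, 2021.

[18] B. Vöcking, "How asymmetry helps load balancing," *Journal of the ACM*, vol. 50, pp. 568–589, 2003.

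[19] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.
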